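\documentclass[aps,onecolumn,amsmath,amssymb,notitlepage]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Th}{{\rm Th}}
\newcommand{\Det}{{\rm Det}}

\begin{document}

\title{Replica-symmetric TAP solutions cease to exist beyond the de Almeida-Thouless line in rotation-invariant Ising models with a field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study large Ising models in a nonzero uniform field whose coupling matrix is rotation invariant, with bounded spectrum and no outliers above the bulk. We prove that the TAP equations have approximate solutions with replica-symmetric order parameters if and only if these parameters are self-consistent and satisfy the \emph{de Almeida-Thouless} (AT) condition. Hence no update schedule, and no other algorithm, can reach such a solution beyond the AT line. On the stable side the solution is asymptotically unique, and random sequential message passing approaches it even with one update per step on average. Under a condition on the upper spectral edge, which holds for the Sherrington-Kirkpatrick, Gaussian Hopfield and random orthogonal models, we obtain two consequences at every temperature: concentration of the overlap implies the AT condition, and it implies that message passing gives asymptotically exact magnetizations.
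\end{abstract}

\maketitle

Message passing algorithms approximate the averages needed in probabilistic inference by iterating mean-field equations \cite{MM}. For densely connected models these are the \emph{Thouless-Anderson-Palmer} (TAP) equations \cite{TAP,PP,OW}. In the standard solvable examples, the iteration stops converging at the AT line \cite{AT} of the static replica-symmetric (RS) theory \cite{Kabashima,Bolthausen,CO19}. \c{C}akmak and Opper \cite{CO21} found this boundary for random sequential updates as well, whatever the fraction of nodes updated per step. Together with Lu they met it again in latent Gaussian models, and asked whether a different way of updating could remove the divergence \cite{CLO}. Two questions lie behind these findings. Why does the boundary not depend on the algorithm? And when does the algorithm return the true averages?

Much is known about the second question for the \emph{Sherrington-Kirkpatrick} (SK) model. The RS formula fails beyond the AT line \cite{Toninelli} and holds up to it \cite{Lopatto}, and Bolthausen's iteration finds the magnetizations if the overlap concentrates locally uniformly \cite{ChenTang}. These proofs rely on independent couplings. For rotation-invariant couplings the AT condition was derived with replicas \cite{MPR}. The RS free energy \cite{FW,FMWW} and the exactness of message passing \cite{FLS} have been proved at high temperature. A recent preprint gives a variational formula for the free energy at all temperatures \cite{OAI}; we do not use it.

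In this paper, we answer the first question by showing that beyond the AT line there is nothing for the algorithm to converge to. With probability exponentially close to one, no vector with the RS values of three order parameters solves the TAP equations, even approximately (Theorem~\ref{thm1}). To our knowledge this is new for the SK model too. Under a condition on the spectral edge, we then show that the true magnetizations provide such a vector whenever the overlap concentrates (Theorem~\ref{thm2}). Thus replica symmetry is broken if no RS solution is AT stable, and message passing is exact wherever the overlap concentrates at a constant, with no restriction on the temperature. Finally, on the stable side we prove the differential equations conjectured in Ref.~\cite{CO21} for single-node updates (Theorem~\ref{thm3}).

Our method is a variant of the counting of TAP solutions begun by Bray and Moore \cite{BM}. For the SK model, the determinant in that count is known to change branch when Plefka's condition \cite{Plefka} fails \cite{BCG}, and Lemma~\ref{lem1} is a counterpart for general spectra. First moments were used to locate TAP solutions in Ref.~\cite{FMM}. The idea of running the algorithm next to a planted solution appears in Ref.~\cite{Huang}. Our treatment of local fields adapts Chatterjee's use of Stein's method \cite{Chatterjee} to Haar matrices.

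The model is the distribution on $s\in\{-1,1\}^N$ given by
\begin{equation}
p(s|J,h)\doteq\frac1Z\exp\Big(\frac12 s^\top Js+h\sum_{i\le N}s_i\Big),\qquad h\neq0 .
\end{equation}
We assume throughout that $J=O\Lambda O^\top$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic, diagonal and bounded uniformly in $N$. The spectral distribution converges to a law $\rho$ which is not a point mass, and the largest eigenvalue converges to $\lambda_+\doteq\max{\rm supp}\,\rho$. The abbreviation w.h.p.\ means with probability tending to one. Such statements extend, by conditioning, to random eigenvalues that satisfy the assumptions almost surely.

We use the \emph{normalized} scalar product $x\cdot y\doteq x^\top y/N$ and norm $\|x\|^2\doteq x\cdot x$. Scalar functions act on vectors entry by entry. Brackets $\langle\cdot\rangle$ denote averages over independent replicas $s^1,s^2,\dots$ drawn from $p$. The letters $c,C$ denote positive constants independent of $N$.

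Let ${\rm G}(z)\doteq\int(z-\lambda)^{-1}{\rm d}\rho(\lambda)$ for $z>\lambda_+$, let ${\rm G}(\lambda_+)\in(0,\infty]$ be its limit at the edge, and let ${\rm R}(\chi)\doteq{\rm G}^{-1}(\chi)-1/\chi$. For $\chi$ in the interval $\mathcal I\doteq\{\chi\in(0,1):\chi<{\rm G}(\lambda_+)\}$, the TAP equations read
\begin{equation}
m=\Th(\gamma),\qquad \gamma=Jm-{\rm R}(\chi)m,\qquad \Th(x)\doteq\tanh(h+x).\label{tap}
\end{equation}
As in Refs.~\cite{CO19,CO21}, we write them in the equivalent form $\gamma=Af(\gamma)$, where
\begin{equation}
f(x)\doteq\frac1\chi\Th(x)-x,\qquad A\doteq\frac1\chi\big({\rm G}^{-1}(\chi)I-J\big)^{-1}-I .
\end{equation}
For large $N$ the matrix $A$ is bounded and $A+I\ge cI$. Its limiting spectral law has mean zero and a variance $\alpha>0$. Since ${\rm G}'({\rm G}^{-1}(\chi))=-\chi^2(1+\alpha)$, we have
\begin{equation}
\sigma^2\doteq(1-\chi){\rm R}'(\chi)=\frac{(1-\chi)\,\alpha}{\chi^2(1+\alpha)} .\label{sigma}
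\end{equation}
The random sequential algorithm of Ref.~\cite{CO21} starts at $\gamma^{(0)}=\sigma u$ and iterates
\begin{equation}
\gamma^{(k)}=\gamma^{(k-1)}+P^{(k)}\big[Af(\gamma^{(k-1)})-\gamma^{(k-1)}\big].\label{alg}
\end{equation}
Here $u$ denotes a standard Gaussian vector (or variable), and the diagonal matrices $P^{(k)}$ have independent Bernoulli$(\eta)$ entries. All of these are independent of $J$.

Let $\mathcal X$ be the set of $\chi\in\mathcal I$ that satisfy the RS equation and the AT condition,
\begin{subequations}
\begin{align}
\E[\Th'(\sigma u)]&=\chi,\label{rs}\\
{\rm R}'(\chi)\,\E[\Th'(\sigma u)^2]&\le1.\label{at}
\end{align}
\end{subequations}
Under \eqref{rs} we have $\E f'(\sigma u)=0$ and $\alpha\E f(\sigma u)^2=\sigma^2$, and \eqref{at} is equivalent to $\alpha\E f'(\sigma u)^2\le1$.

The RS theory assigns to a pair $\gamma$, $m=\Th(\gamma)$ the order parameters
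\begin{equation}
m\cdot m=1-\chi,\qquad m\cdot\gamma=\chi\sigma^2,\qquad\gamma\cdot\gamma=\sigma^2.\label{order}
\end{equation}
For a solution of \eqref{tap}, these fix the three numbers $m\cdot J^km$, $k=0,1,2$. Let $\mathcal C(\epsilon)$ be the set of $\gamma\in\RR^N$ that satisfy each equation in \eqref{order} to within $\epsilon$. The set of \emph{approximate RS solutions} is
\begin{equation}
\mathcal S_\chi(\epsilon)\doteq\{\gamma\in\mathcal C(\epsilon):\|\gamma-Af(\gamma)\|\le\epsilon\}.
\end{equation}

\begin{theorem}\label{thm1}
Fix $\chi\in\mathcal I$.

(a) If $\chi\notin\mathcal X$, there are $\epsilon,c>0$ such that $\Pr\{\mathcal S_\chi(\epsilon)\ne\emptyset\}\le e^{-cN}$ for large $N$.

(b) If $\chi\in\mathcal X$, then for every $r>0$ and every sufficiently small $\epsilon>0$, w.h.p.\ the set $\mathcal S_\chi(\epsilon)$ is nonempty and has diameter at most $r$.
\end{theorem}

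For the Boltzmann distribution we need the edge condition
\begin{equation}
\int(\lambda_+-\lambda)^{-2}\,{\rm d}\rho(\lambda)=\infty.\label{edge}
\end{equation}
It holds for a square-root edge, as in the SK and Gaussian Hopfield models, and for an atom at $\lambda_+$, as in the random orthogonal model. Let $\mathcal V\doteq\langle(s^1\cdot s^2)^2\rangle-\langle s^1\cdot s^2\rangle^2$ be the thermal variance of the overlap.

\begin{theorem}\label{thm2}
Assume \eqref{edge}.

(a) Let $\epsilon>0$ and $\epsilon_N\to0$. W.h.p., either $\mathcal V>\epsilon_N$, or there are $\chi\in\mathcal X$ and $\gamma\in\mathcal S_\chi(\epsilon)$ with $\|\langle s\rangle-\Th(\gamma)\|\le\epsilon$. In particular, if $\mathcal X$ is empty, replica symmetry is broken in the sense that
\[
\lim_{\delta\to0}\limsup_{N\to\infty}\Pr\{\mathcal V\le\delta\}=0 .
\]

(b) Suppose that $\E\langle(s^1\cdot s^2-q)^2\rangle\to0$ for a constant $q$. Then $\chi=1-q$ belongs to $\mathcal X$. The vector $\gamma^*=J\langle s\rangle-{\rm R}(\chi)\langle s\rangle$ lies in $\mathcal S_\chi(\epsilon)$ w.h.p.\ for every $\epsilon>0$, and $\|\langle s\rangle-\Th(\gamma^*)\|\to0$ in probability.
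\end{theorem}

The case $\mathcal X=\emptyset$ occurs at low temperature in every ensemble with ${\rm G}(\lambda_+)<\infty$, including the Gaussian Hopfield model. Indeed, \eqref{at} gives $\sigma^2\E\Th'(\sigma u)^2\le1$, which bounds $\sigma$ in terms of $h$. Then \eqref{rs} gives $\chi\ge c(h)>0$. Replacing $J$ by $\beta J$ at fixed $h$ divides ${\rm G}(\lambda_+)$ by $\beta$, so no such $\chi$ lies in $\mathcal I$ for large $\beta$.

To describe the dynamics, let $g(x)\doteq\alpha\E[f(\phi_1)f(\phi_2)]$, where $\phi_1,\phi_2$ are centered and jointly Gaussian with variances $\sigma^2$ and covariance $x$.

\begin{theorem}\label{thm3}
Let $\chi\in\mathcal X$, and let $\gamma^*$ be any random vector that lies in $\mathcal S_\chi(\epsilon)$ w.h.p.\ for every $\epsilon>0$. Run \eqref{alg} with $\eta=\eta_N\to0$, for example $\eta=1/N$, and set $\gamma(t)\doteq\gamma^{(\lfloor t/\eta\rfloor)}$. For each fixed $t\ge0$,
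\[
\|\gamma(t)-\gamma^*\|^2\to2\sigma^2-2C_\gamma(t)
\]
in probability as $N\to\infty$, where
\begin{equation}
\dot C_\gamma=C_\phi-C_\gamma,\qquad\dot C_\phi=g(C_\phi)-C_\phi,\qquad C_\gamma(0)=0,\quad C_\phi(0)=g(0).\label{ode}
\end{equation}
Moreover, $C_\gamma(t)\to\sigma^2$ as $t\to\infty$.
\end{theorem}

Under the hypotheses of Theorem~\ref{thm2}(b), it follows that $\|\Th(\gamma(t))-\langle s\rangle\|\to0$ when first $N\to\infty$ and then $t\to\infty$.

The proof of Theorem~\ref{thm1} compares two volumes. The expected volume of the vectors with RS order parameters and residual at most $\delta$ is, up to small exponential corrections, no larger than that of one ball of radius $\delta$. A single solution already accounts for this volume divided by its Jacobian determinant. Beyond the AT line the determinant is exponentially small, so there is no room for a solution.

We use two known results on Haar matrices. The first is \emph{concentration} \cite{Meckes}. We may take $O\in SO(N)$ without changing the law of $J$. Consider an $L$-Lipschitz function of $O$ (in Frobenius norm) and of finitely many independent standard Gaussian vectors (in the norm $\|\cdot\|$). It deviates from its median by more than $t$ with probability at most $Ce^{-cNt^2/L^2}$.

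The second is \emph{state evolution} without memory terms \cite{Fan,DSL}. Let the rows of $w\in\RR^{N\times d}$ be independent copies of a vector $W$ with Gaussian or binary entries, independent of $A$. Let
\[
\psi^{(k)}=AF_k(\psi^{(1)},\dots,\psi^{(k-1)};w),
\]
where $F_k$ acts row by row and is smooth and Lipschitz for each value of the binary entries. Let $Z_1,Z_2,\dots$ be centered jointly Gaussian variables, independent of $W$, with $\E[Z_kZ_l]=\alpha\E[F_kF_l]$. Here each $F_k$ is evaluated at $(Z;W)$. If $\E[Z_lF_k]=0$ for all $l<k$, then for each fixed $k$ the empirical law of the rows of $(\psi^{(1)},\dots,\psi^{(k)},w)$ converges to the law of $(Z_1,\dots,Z_k,W)$, in probability and in the Wasserstein distance $W_2$. In our applications the orthogonality condition follows from $\E f'(\sigma u)=0$ by Gaussian integration by parts.

We begin with the determinant at $N=\infty$. In a tracial $W^*$-probability space with trace $\tau$, the Fuglede-Kadison determinant is defined by $\ln\Det\,T\doteq\lim_{\kappa\downarrow0}\frac12\tau\ln(T^*T+\kappa)$, and it is multiplicative. The Brown measure $\mu_T$ is a probability measure on the spectrum of $T$ such that
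\[
\int\lambda^k\,{\rm d}\mu_T=\tau(T^k),\qquad \ln\Det(1-tT)=\int\ln|1-t\lambda|\,{\rm d}\mu_T
\]
\cite{MS,HL}. For free self-adjoint $a_1,a_2$ of trace zero, the spectral radius of $a_1a_2$ is $[\tau(a_1^2)\tau(a_2^2)]^{1/2}$ \cite[Prop.~4.1]{HL}.

\begin{lemma}\label{lem1}
Let $a_1,a_2$ be free, bounded and self-adjoint with $\tau(a_j)=0$. Suppose that $X_j\doteq1+a_j$ is positive with trivial kernel for $j=1,2$. Then $\ln\Det(1-a_1a_2)\le0$. The inequality is strict if $\tau(a_1^2)\tau(a_2^2)>1$.
\end{lemma}

\begin{proof}
First let $\tau(a_1^2)\tau(a_2^2)\le1$. The Brown measure of $a_1a_2$ lives in the closed unit disk, and its moments of positive order vanish by freeness. Hence $\int\ln|1-t\lambda|\,{\rm d}\mu_{a_1a_2}=0$ for $0<t<1$. On the disk,
\[
|1-t\lambda|^2-t|1-\lambda|^2=(1-t)(1-t|\lambda|^2)\ge0 .
\]
Thus $\ln\Det(1-a_1a_2)\le-\frac12\ln t$, and we let $t\uparrow1$.

Now let $\tau(a_1^2)\tau(a_2^2)>1$. We reduce to the first case by a factorization of the kind used in Ref.~\cite{Haagerup}. For $w\in(0,1]$, define $v_j(w)\ge0$ by $\tau[X_j(1+v_jX_j)^{-1}]=w$, and set
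\[
a_j(w)\doteq w^{-1}X_j(1+v_jX_j)^{-1}-1,\qquad \alpha_j\doteq\tau[a_j(w)^2],\qquad\theta(w)\doteq v_1+v_2+1-\frac1w .
\]
The $a_j(w)$ are free and have trace zero. Implicit differentiation gives $v_j'=-1/[w^2(1+\alpha_j)]$, so
\[
w^2\theta'(w)=\frac{\alpha_1\alpha_2-1}{(1+\alpha_1)(1+\alpha_2)} .
\]
We have $\theta(1)=0$ and $\theta'(1)>0$. The kernels are trivial, so $wv_j\to1$ and $w\theta(w)\to1$ as $w\to0$. Therefore $\theta$ has a largest zero $w_0$ in $(0,1)$ and is negative on $(w_0,1)$. It follows that $\theta'(w_0)\le0$, that is, $\alpha_1\alpha_2\le1$ at $w_0$. Multiplying out gives
\[
w(1+v_1X_1)\big[1-a_1(w)a_2(w)\big](1+v_2X_2)=X_1+X_2+(\theta(w)-1)X_1X_2 .
\]
At $w=w_0$ the right side equals $1-a_1a_2$. By the first case, $\ln\Det(1-a_1a_2)\le\ell(w_0)$, where $\ell(w)\doteq\ln w+\sum_j\tau\ln(1+v_jX_j)$. Finally, $\ell(1)=0$ and $\ell'=1/w+w(v_1'+v_2')=w\theta'$. Integration by parts yields $\ell(w_0)=\int_{w_0}^1\theta(w)\,{\rm d}w<0$.
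\end{proof}

We need this bound at finite $N$ for all $\gamma$ simultaneously, because solutions depend on $A$. Fix $\chi\in\mathcal I$, let $\mu_\gamma$ be the empirical law of the entries of $\gamma$, and define
\[
M(\gamma)\doteq I-A\,{\rm diag}f'(\gamma),\qquad L_N(\gamma,\kappa)\doteq\frac1{2N}\ln\det\big(M^\top M+\kappa I\big).
\]

\begin{lemma}\label{lem2}
In each of the following statements, the bound on $L_N$ holds with probability at least $1-e^{-cN^2}$ for large $N$.

(i) For every $\zeta>0$ there are $\kappa,\epsilon>0$ such that $L_N(\gamma,\kappa)\le\zeta$ for all $\gamma\in\mathcal C(\epsilon)$.

(ii) If \eqref{rs} holds and \eqref{at} fails, there are $\zeta,\kappa,r>0$ such that $L_N(\gamma,\kappa)\le-\zeta$ for all $\gamma$ with $W_2(\mu_\gamma,\mathcal N(0,\sigma^2))\le r$.
\end{lemma}

\begin{proof}
Given a law $\mu$ on $\RR$, take free elements $a_1$ and $a_2$, where $a_1$ has the limiting law of $A$ and $a_2$ has the law of $f'$ under $\mu$. Put
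\[
L(\mu,\kappa)\doteq\tfrac12\tau\ln[(1-a_1a_2)^*(1-a_1a_2)+\kappa].
\]
For $\kappa>0$, the function $\ln(x+\kappa)$ can be approximated uniformly by polynomials on the relevant bounded interval. Hence $L(\mu,\kappa)$ is weakly continuous in $\mu$.

We claim that $\sup_\gamma|L_N(\gamma,\kappa)-L(\mu_\gamma,\kappa)|$ is below any given positive number with probability at least $1-e^{-cN^2}$. It suffices to treat the normalized trace of a fixed polynomial in $A$ and a bounded diagonal matrix $D$. For deterministic $D$, asymptotic freeness \cite{CS} shows that its expectation differs from the free value by $o(1)$. This is uniform in $D$, as one sees by passing to subsequences. The trace is $O(N^{-1/2})$-Lipschitz in $O$, so a fixed deviation has probability at most $e^{-cN^2}$. Rounding the entries of $D$ to a fine fixed grid changes the trace and its free value arbitrarily little, and leaves $e^{O(N)}$ matrices. A union bound proves the claim.

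It remains to bound $L$. Since $f'>-1$, Lemma~\ref{lem1} applies to every $\mu$ with $\int f'{\rm d}\mu=0$. Part (ii) follows from its strict case and continuity. For (i), note that $\gamma\in\mathcal C(\epsilon)$ implies $\int x^2{\rm d}\mu_\gamma\le\sigma^2+\epsilon$ and $|\int f'{\rm d}\mu_\gamma|\le\epsilon/\chi$. Suppose that laws $\mu_n$ obey these bounds with $\epsilon=1/n$ and have $L(\mu_n,1/n)>\zeta/2$. They are tight. A weak limit point $\mu$ satisfies $\int f'{\rm d}\mu=0$ and, by monotonicity in $\kappa$, $L(\mu,\kappa)\ge\zeta/2$ for every $\kappa>0$. This contradicts Lemma~\ref{lem1}.
\end{proof}

We will next compare the two volumes. The comparison also transfers properties of a planted solution to all actual solutions. Let $\gamma\sim\mathcal N(0,\sigma^2I)$, $u$ and $A$ be independent, and write $f=f(\gamma)$. Let $(Af)_\perp$ and $\gamma_\perp$ be the components of $Af$ and $\gamma$ orthogonal to $f$, and let $\omega$ and $\omega_0$ be the unit vectors in their directions. Let $U$ be the reflection that exchanges $\omega$ and $\omega_0$; it fixes $f$. The \emph{planted matrix} is $\hat A\doteq UAU$.

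\begin{lemma}\label{lem3}
Let $\Phi(\gamma,u,A)$ be Lipschitz, with a constant independent of $N$, in the two vectors and in the matrix. The matrix ranges over the orthogonal conjugates of $A$ and is measured in operator norm.

(i) For each $\kappa>0$ there is $K$ such that, for fixed $\delta\in(0,1/K)$ and $\ell,r\in\RR$,
\begin{multline}
\Pr\{\exists\gamma^*\in\mathcal S_\chi(\delta^2):L_N(\gamma^*,\kappa)\le\ell,\ \Phi(\gamma^*,u,A)\ge r\}\\
\le e^{N(\ell+K\delta+o(1))}\Pr\{\Phi(\gamma,u,\hat A)\ge r-K\delta\}.\label{transfer}
\end{multline}

(ii) If $\Phi(\gamma,u,\hat A)\to0$ in probability, then for every $r>0$ there are $\epsilon,c>0$ such that, for large $N$, $\Phi(\cdot,u,A)<r$ on all of $\mathcal S_\chi(\epsilon)$ with probability at least $1-e^{-cN}$.
\end{lemma}

\begin{proof}
(i) In this part, constants may depend on $\kappa$ and on the Lipschitz constant, but not on $\delta$. The ball $\{\|x\|\le1\}$ has Lebesgue volume $b_N=(2\pi e)^{N/2}e^{o(N)}$.

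Suppose that $\gamma^*$ is as on the left side of \eqref{transfer}, and let $M=M(\gamma^*)$. Take $x$ uniform in this ball and put $\xi=(M^\top M+\kappa I)^{-1/2}x$. Then $\|M\xi\|\le1$, $\|\xi\|\le\kappa^{-1/2}$, and $\E_x\xi_i^4\le3\kappa^{-2}$ for each $i$. So $N^{-1}\sum_i\xi_i^4\le6\kappa^{-2}$ on at least half of the ball. Since $f''$ is bounded, Taylor's formula shows that on this half the vector $\gamma=\gamma^*+\delta\xi$ satisfies
\begin{equation}
\gamma\in\mathcal C(C\delta),\qquad\|\gamma-Af(\gamma)\|\le\delta'\doteq\delta+C\delta^2,\qquad\Phi(\gamma,u,A)\ge r-C\delta.\label{near}
\end{equation}
Hence the set of vectors obeying \eqref{near} has volume at least
\begin{equation}
\tfrac12\,b_N\,\delta^Ne^{-N\ell}.\label{lower}
\end{equation}

We now bound the expectation of this volume. Fix $\gamma\in\mathcal C(C\delta)$. By \eqref{sigma} and \eqref{order}, $f\cdot\gamma=O(\delta)$ and $f\cdot f=\sigma^2/\alpha+O(\delta)$. Therefore $\|\gamma_\perp\|=\sigma+O(\delta)$. By rotation invariance, $\omega$ is uniform on the unit sphere of $f^\perp$. The residual bound in \eqref{near} forces $\omega$ into the cap around $\omega_0$ of angular radius $\vartheta=\arcsin(\delta'/\|\gamma_\perp\|)$. This cap has probability at most
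\[
(\sin\vartheta)^{N-2}\le(\delta/\sigma)^Ne^{N(C\delta+o(1))}.
\]

Given $\gamma$, the matrix $\hat A$ has the law of $A$ conditioned on $\omega=\omega_0$. The reason is that the law of $A$ is invariant under all orthogonal maps fixing $f$. For the same reason, given any value of $\omega$, we obtain this law by conjugating $A$ with the plane rotation that takes $\omega$ to $\omega_0$. Inside the cap, that rotation changes $A$ by $O(\delta)$ in operator norm. The probability of \eqref{near} is thus at most
\[
(\delta/\sigma)^Ne^{N(C\delta+o(1))}\Pr\{\Phi(\gamma,u,\hat A)\ge r-K\delta\,|\,\gamma\}.
\]
On $\mathcal C(C\delta)$, the density of $\mathcal N(0,\sigma^2I)$ is at least $(2\pi e\sigma^2)^{-N/2}e^{-O(\delta)N}$. Integrating over $\gamma$, we find that the expected volume is at most
\[
b_N\delta^Ne^{N(K\delta+o(1))}\Pr\{\Phi(\gamma,u,\hat A)\ge r-K\delta\}.
\]
Markov's inequality and \eqref{lower} give \eqref{transfer}.

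(ii) Consider the set of $(\gamma,u,O)$ on which $\|\gamma\|\le2\sigma$ and $\|\omega-\omega_0\|\ge1$, and on which $\|f\|$, $\|\gamma_\perp\|$ and $\|(Af)_\perp\|$ exceed a small constant. Its complement has exponentially small probability by concentration, because $f$ is nonlinear and $\alpha>0$. On this set $\Phi(\gamma,u,\hat A)$ is Lipschitz in $(\gamma,u,O)$, with a constant independent of $N$. Concentration for a Lipschitz extension gives
\[
\Pr\{\Phi(\gamma,u,\hat A)\ge r/2\}\le e^{-3\zeta N}
\]
for some $\zeta>0$. Choose $\kappa$ for this $\zeta$ by Lemma~\ref{lem2}(i). Then apply \eqref{transfer} with $\ell=\zeta$, taking $\delta$ so small that $K\delta\le\min(\zeta,r/2)$ and Lemma~\ref{lem2}(i) covers $\mathcal C(\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(a) Apply Lemma~\ref{lem3}(ii) to $\Phi=W_2(\mu_\gamma,\mathcal N(0,\sigma^2))$. For any $r>0$ and small $\epsilon$, outside an exponentially unlikely event, every $\gamma\in\mathcal S_\chi(\epsilon)$ has $\mu_\gamma$ within $r$ of $\mathcal N(0,\sigma^2)$. Such a $\gamma$ also has $|\int\Th'{\rm d}\mu_\gamma-\chi|\le\epsilon$. If \eqref{rs} fails, these two properties are incompatible for small $r$ and $\epsilon$.

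If \eqref{rs} holds and \eqref{at} fails, the first property and Lemma~\ref{lem2}(ii) give $L_N(\cdot,\kappa)\le-\zeta$ on $\mathcal S_\chi(\epsilon)$. Now use \eqref{transfer} with $\Phi=0$, $r=0$ and $\ell=-\zeta$, taking $\delta$ so small that $\delta^2\le\epsilon$ and $K\delta<\zeta/2$. It shows that $\mathcal S_\chi(\delta^2)$ is empty with probability at least $1-e^{-cN}$.

(b) By the Hermite expansion of $f$, the function $g$ is a power series with nonnegative coefficients. It is strictly convex on $[0,\sigma^2]$ because $f$ is not affine. Also $g(\sigma^2)=\sigma^2$ and $g'(\sigma^2)=\alpha\E f'(\sigma u)^2\le1$. Hence
\begin{equation}
g(x)>x\quad\text{for }0\le x<\sigma^2,\label{gx}
\end{equation}
and the sequence $c_0=0$, $c_{k+1}=g(c_k)$ increases to $\sigma^2$.

Let $\bar\gamma^{(k)}(u,A)$ be the parallel iterates, that is, \eqref{alg} with $\eta=1$. By state evolution their empirical laws tend to $\mathcal N(0,\sigma^2)$, so they satisfy \eqref{order} in the limit. Moreover, $\|\bar\gamma^{(k)}-\bar\gamma^{(k+1)}\|^2\to2\sigma^2-2c_k$. Thus $\bar\gamma^{(k)}\in\mathcal S_\chi(\epsilon)$ w.h.p.\ if $k$ is large, which proves existence.

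For uniqueness, we first show that in the planted model
\begin{equation}
\|\gamma-\bar\gamma^{(k)}(u,\hat A)\|^2\to2\sigma^2-2c_k.\label{home}
\end{equation}
Put $\varrho_j=c_j/\sigma^2$. With the unplanted matrix $A$ and side information $(\gamma,u)$, define
\[
y=Af(\gamma),\qquad\psi^{(0)}=\sigma u,\qquad d^{(j)}=f(\varrho_j\gamma+\psi^{(j)})-\varrho_{j+1}f(\gamma),\qquad\psi^{(j+1)}=Ad^{(j)}.
\]
We apply state evolution inductively. Suppose that in the limit $\psi^{(j)}$ is Gaussian with variance $\sigma^2(1-\varrho_j^2)$ and independent of $\gamma$. Then $\varrho_j\gamma+\psi^{(j)}$ has variance $\sigma^2$ and covariance $c_j$ with $\gamma$. Since $\E f'(\sigma u)=0$, the variable $d^{(j)}$ is uncorrelated with $\gamma$, with $y$ and with $\psi^{(1)},\dots,\psi^{(j)}$. Furthermore,
\[
\alpha\,d^{(j)}\cdot f(\gamma)\to g(c_j)-c_{j+1}=0,\qquad\alpha\|d^{(j)}\|^2\to\sigma^2(1-\varrho_{j+1}^2).
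\]
This continues the induction, and shows that $\psi^{(j+1)}$ is asymptotically orthogonal to $y$ as well as to $\gamma$.

The vectors $f(\gamma)$, $\gamma$ and $y$ are asymptotically orthogonal to one another, and $\|y\|\to\sigma$. So $U$ is asymptotically the reflection along $y-\gamma$. It fixes $f(\gamma)$. Up to errors of vanishing norm, it maps $y$ to $\gamma$ and fixes $d^{(j)}$ and $\psi^{(j+1)}$. Consequently
\[
\hat Af(\varrho_j\gamma+\psi^{(j)})=UAU\big[\varrho_{j+1}f(\gamma)+d^{(j)}\big]=\varrho_{j+1}\gamma+\psi^{(j+1)}+o(1).
\]
By induction, $\bar\gamma^{(k)}(u,\hat A)=\varrho_k\gamma+\psi^{(k)}+o(1)$, which gives \eqref{home}.

Apply Lemma~\ref{lem3}(ii) to $\Phi=\|\gamma-\bar\gamma^{(k)}(u,A)\|-(2\sigma^2-2c_k)^{1/2}$. To make this function Lipschitz, replace $u$ by its projection onto $\{\|u\|\le2\}$, which w.h.p.\ changes nothing. For each $k$ and $r>0$, and all small $\epsilon$, we obtain w.h.p.
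\begin{equation}
\sup_{\gamma^*\in\mathcal S_\chi(\epsilon)}\|\gamma^*-\bar\gamma^{(k)}(u,A)\|\le(2\sigma^2-2c_k)^{1/2}+r.\label{all}
\end{equation}
Taking $k$ large and $r$ small bounds the diameter.
\end{proof}

We will now turn to the Boltzmann distribution. The tool is integration by parts on the orthogonal group, whose identities close when the overlap does not fluctuate.

\begin{proof}[Proof of Theorem~\ref{thm2}]
Write $m=\langle s\rangle$, $x^a=s^a-m$ and $\chi_N=1-m\cdot m$. We may assume $0<\epsilon_N<1$. It suffices to work along a subsequence on which $\Pr\{\mathcal V\le\epsilon_N\}$ is bounded away from zero, and we may pass to further subsequences.

\emph{Step 1: restriction to small $\mathcal V$.} Fix a smooth function $\vartheta:\RR\to[0,1]$ that is zero on $(-\infty,\frac12]$ and one on $[1,\infty)$. Set
\[
\Theta=\vartheta(\ln\mathcal V/\ln\epsilon_N),\qquad\E'[\,\cdot\,]=\E[\Theta\,\cdot\,]/\E\Theta .
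\]
Then $\Theta=1$ if $\mathcal V\le\epsilon_N$, and $\Theta=0$ if $\mathcal V\ge\sqrt{\epsilon_N}$. Events that hold w.h.p.\ still do so under $\E'$. It is enough to prove that the second alternative in (a) holds w.h.p.\ under $\E'$.

If $\Gamma$ is the thermal covariance matrix of $s$, then $\mathcal V\ge N^{-2}{\rm tr}\,\Gamma^2$. For $a\ne b$ and any matrix $B(J)$ of norm at most one, this gives $\langle(x^a\cdot Bx^b)^2\rangle\le\mathcal V$ and $\langle(x^a\cdot Bm)^2\rangle\le\sqrt{\mathcal V}$. Let $P$ and $\nu^a$ be the spectral measures of $m$ and $x^a$, so that $P[r]=m\cdot r(J)m$ and $\nu^a[r]=x^a\cdot r(J)x^a$ for polynomials $r$. Under $\E'$,
\begin{equation}
s^a\cdot r(J)s^b=P[r]+\delta_{ab}\,\nu^a[r]+o(1)\label{overlaps}
\end{equation}
in mean square.

Let $\ell_i=(Js)_i-J_{ii}s_i$. Given the other spins, $s_i$ has mean $\Th(\ell_i)$. Thus $\chi_N\ge\langle N^{-1}\sum_i\Th'(\ell_i)\rangle\ge c$, because $\|\ell\|$ is bounded. We pass to a subsequence on which $(P,\nu^1,\nu^2,\chi_N)$ converges in law, and denote the limit by $(P,\nu^1,\nu^2,\chi)$. The limit measures have compact support in $(-\infty,\lambda_+]$. Their masses are $P[1]=q\doteq1-\chi$ and $\nu^a[1]=\chi$, which may be random.

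\emph{Step 2: integration by parts.} Let $\partial_{ij}$ be the derivative at $t=0$ along $J\mapsto e^{t\Omega}Je^{-t\Omega}$, where $\Omega={\bf e}_i{\bf e}_j^\top-{\bf e}_j{\bf e}_i^\top$. Then $\E\,\partial_{ij}F=0$ for smooth $F$, and $\partial_{ij}(s^\top Js/2)=s_i(Js)_j-s_j(Js)_i$. Let $v,w$ be vectors of bounded norm that depend on $n$ replicas and smoothly on $J$. Take $F=\Theta\langle v_iw_j\rangle$ and sum over $i,j$. This gives
\begin{equation}
\E'\Big\langle\frac1{N^2}\sum_{i,j}\partial_{ij}(v_iw_j)+\sum_{a\le n}\big[k(s^a)-k(s^{n+1})\big]\Big\rangle\to0,\label{ibp}
\end{equation}
where $k(s)\doteq(v\cdot s)(w\cdot Js)-(v\cdot Js)(w\cdot s)$. To see that the derivative of $\Theta$ does not contribute, hold $v,w$ fixed and average over two new replicas $s,s'$:
\[
\frac1{N^2}\sum_{i,j}v_iw_j\,\partial_{ij}\mathcal V=\big\langle(s\cdot s'-m\cdot m)^2\,[k(s)+k(s')-2\langle k\rangle]\big\rangle=O(\mathcal V).
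\]
The omitted term is therefore $O(1/|\ln\epsilon_N|)$.

\emph{Step 3: the spectral measures.} Take $v=\Psi v_0$ and $w=r(J)w_0$. Here $v_0,w_0$ are linear combinations of replicas, and $\Psi$ is a polynomial in finitely many of the overlaps $s^a\cdot J^ls^b$. Direct differentiation gives $\sum_j\partial_{ij}w_j=(w_0)_i\,{\rm tr}\,r(J)-Nw_i$. Derivatives of $\Psi$ contribute $O(1/N)$, because $v_0w^\top-wv_0^\top$ has operator norm $O(N)$. So the first term in \eqref{ibp} is
\[
\Psi\{\rho[r]\,v_0\cdot w_0-v_0\cdot r(J)w_0\}+o(1).
\]

We choose $(v_0,w_0)=(s^1-s^2,s^1-s^3)$ and then $(v_0,w_0)=(s^1,s^2)$. By \eqref{overlaps}, a replica that occurs only in $\Psi$ contributes $o(1)$ to the second sum in \eqref{ibp}. In the limit, \eqref{ibp} states that the following two expressions are orthogonal to every $\Psi$:
\begin{gather}
\chi\rho[r]-\nu^1[r]+\chi\nu^1[\lambda r]-\nu^1[\lambda]\nu^1[r],\label{sd1}\\
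q\rho[r]-P[r]+\chi P[\lambda r]-\nu^1[\lambda]P[r]+q\nu^2[\lambda r]-P[\lambda]\nu^2[r].\label{sd2}
\end{gather}
Each is itself the limit of a polynomial in the overlaps. Hence both vanish almost surely, for all $r$.

The vanishing of \eqref{sd1} says that
\begin{equation}
(z-\lambda)\,{\rm d}\nu^1={\rm d}\rho,\qquad z\doteq(1+\nu^1[\lambda])/\chi.\label{nu}
\end{equation}
Positivity forces $z\ge\lambda_+$. If $z>\lambda_+$, then $\chi={\rm G}(z)<{\rm G}(\lambda_+)$. If $z=\lambda_+$, then $\rho$ has no atom at $\lambda_+$ and $\chi\ge{\rm G}(\lambda_+)$. Thus $z=z(\chi)$ is a continuous function of $\chi$ alone, and \eqref{nu} holds for $\nu^2$ with the same $z$. The vanishing of \eqref{sd2} now becomes $\chi(z-\lambda)\,{\rm d}P=P[z-\lambda]\,{\rm d}\nu^2$. Therefore
\begin{equation}
\chi(z-\lambda)^2\,{\rm d}P=P[z-\lambda]\,{\rm d}\rho.\label{P}
\end{equation}

\emph{Step 4: the TAP equations.} Put $V(\chi)=z(\chi)-1/\chi$ and $\gamma=Jm-V(\chi_N)m$. By Step 3, $x^a\cdot Jx^a=\chi_NV(\chi_N)+o(1)$. We will show that
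\begin{equation}
\E'\|m-\Th(\gamma)\|^2\to0.\label{tapgibbs}
\end{equation}
Let $y=Js$, let $i$ be a uniformly random site, and let $\mu_i$ be the thermal law of $(s_i,y_i)$. Along a subsequence, $(\mu_i,\chi_N)$ converges in law to a pair $(\mu,\chi)$. The first moments of $\mu_i$ converge jointly with it, since $\E'\langle y_i^2\rangle$ is bounded. In particular, $\gamma_i$ converges to $\gamma_\mu\doteq\int(y-Vs)\,{\rm d}\mu$, where $V=V(\chi)$.

In \eqref{ibp} take $w=s^1-s^2$ and $v_i=\psi(s_i^1,y_i^1)\Psi_i$, where $\psi$ is bounded and smooth with bounded derivative. The factor $\Psi_i$ is a product of such functions evaluated on distinct replicas $a\ge3$, times a power of the overlap of two further replicas. We have
\[
\frac1N\sum_jw_j\,\partial_{ij}y_i^a=w\cdot Js^a-J_{ii}\,w\cdot s^a+\frac{s_i^a(Jw)_i-w_iy_i^a}N .
\]
The last term is negligible after averaging over $i$, and $J_{ii}\to\rho[\lambda]$ in mean square. The pair $(w\cdot s^a,w\cdot Js^a)$ tends to $(\chi,\chi V)$ for $a=1$, to its negative for $a=2$, and to zero for $a\ge3$. Averaging over replica 2, and writing $b=V-\rho[\lambda]$, we find that
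\[
\chi\int\big[b\,\partial_y\psi-(y-Vs-\gamma_\mu)\psi\big]{\rm d}\mu
\]
is orthogonal to the limits of all the $\langle\Psi_i\rangle$. These limits form a multiplicative class that generates the $\sigma$-field of $(\mu,\chi)$. Hence the integral vanishes almost surely.

Take $\psi=1_{\{s=\pm1\}}e^{{\rm i}ty}$, first for rational $t$ and then for all $t$ by continuity. The functions $\varphi_\pm(t)=\int\psi\,{\rm d}\mu$ solve
\[
\varphi_\pm'=[{\rm i}(\gamma_\mu\pm V)-bt]\varphi_\pm .
\]
Thus $b\ge0$, and under $\mu$ the field $\ell=y-\rho[\lambda]s$ has conditional law $\mathcal N(\gamma_\mu+bs,b)$ given $s$.

The exact identity $\langle(s_i-\Th(\ell_i))F(\ell_i)\rangle=0$, for bounded Lipschitz $F$, passes to the limit. So under $\mu$ the conditional odds of $s=1$ given $\ell$ are $e^{2(h+\ell)}$. If $b>0$, the ratio of the two Gaussian densities is $e^{2(\ell-\gamma_\mu)}$. By Bayes' rule the unconditional odds are $e^{2(h+\gamma_\mu)}$. If $b=0$, then $\ell=\gamma_\mu$ and the same conclusion holds. Hence $\int s\,{\rm d}\mu=\Th(\gamma_\mu)$, which proves \eqref{tapgibbs}.

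Since $\|\gamma\|\le C\|m\|$ and $\Th(0)\neq0$, it also follows that $q\ge c$ almost surely.

\emph{Step 5: exclusion of the edge.} Suppose that $z=\lambda_+$ with positive probability. On this event, \eqref{P} and \eqref{edge} force $P[z-\lambda]=0$, because $P$ is finite. So $P$ is concentrated at $\lambda_+$. Choose $\chi_0$ in the support of the law of $\chi$ on this event. By \eqref{tapgibbs}, for every $\delta>0$ the inequalities
\[
\|(\lambda_+I-J)m\|\le\delta,\qquad\|m-\Th(m/\chi_0)\|\le\delta,\qquad\|m\|\ge c
\]
hold with probability bounded away from zero as $N\to\infty$.

The equation $t=\Th(t/\chi_0)$ has at most three roots. Round each $m_i$ to a nearest root. By compactness of $[-1,1]$, the rounding error tends to zero in norm as $\delta\to0$. We obtain one of at most $3^N$ deterministic vectors $m'$, with $\|m'\|\ge c/2$ and $\|(\lambda_+I-J)m'\|\le\delta'$. Here $\delta'$ can be made arbitrarily small.

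As $\rho$ has no atom at $\lambda_+$, at least half of the eigenvalues stay a fixed distance below it. The projection of $m'$ onto their span therefore has norm $O(\delta')$. This span is a uniformly random subspace, so for fixed $m'$ the event has probability at most $(C\delta')^{N/2}$. For small $\delta'$, a union bound gives a contradiction.

\emph{Step 6: conclusion.} We now know that $\chi\in\mathcal I$, $z={\rm G}^{-1}(\chi)$ and $V={\rm R}(\chi)$ almost surely. Consider $\tilde f=m/\chi_N-\gamma=(z(\chi_N)I-J)m$. It satisfies $A\tilde f=\gamma$ when $A$ is formed with $\chi_N$. By \eqref{P}, its limiting spectral measure is a multiple of $\rho$. The condition $P[1]=q$ fixes the factor as $q/[\chi^2(1+\alpha)]=\sigma^2/\alpha$. Hence in the limit
\[
\tilde f\cdot\gamma=0,\qquad\gamma\cdot\gamma=\sigma^2,\qquad m\cdot\gamma=\chi\sigma^2 .
\]

Combine these relations with \eqref{tapgibbs} and the continuity of $A$, $f$ and $\sigma$ in $\chi$. For each $\chi_0\in\mathcal I$ and $\epsilon>0$, there is an open neighborhood $\mathcal U$ of $\chi_0$ such that the event $\{\chi_N\in\mathcal U,\ \gamma\notin\mathcal S_{\chi_0}(\epsilon)\}$ has vanishing probability. If $\chi_0\notin\mathcal X$ and $\epsilon$ is small, Theorem~\ref{thm1}(a) implies that $\chi\in\mathcal U$ has probability zero. A countable cover shows that $\chi\in\mathcal X$ almost surely. Finitely many neighborhoods centered in $\mathcal X$ then carry probability arbitrarily close to one, which proves (a).

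For (b), choose $\epsilon_N\to0$ so that $\mathcal V\le\epsilon_N$ w.h.p. The limit $\chi$ is then the constant $1-q$, and we take $\chi_0=\chi$.
\end{proof}

It remains to treat small update probabilities. For $\eta=1/N$ the number of steps grows with $N$, so state evolution does not apply directly. We compare the algorithm with a version that refreshes its fields only finitely many times.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Fix a small $\Delta>0$ and group the steps into blocks of length $\lfloor\Delta/\eta\rfloor$. Let $\hat\gamma^{(k)}$ follow \eqref{alg} with the same start and the same $P^{(k)}$, but with $Af(\hat\gamma^{(k-1)})$ replaced by $Af(\hat\gamma^{(k_0)})$. Here $k_0\le k-1$ is the start of the current block.

Up to time $t$, Gronwall's inequality bounds $\E\|\hat\gamma^{(k)}\|^2$ by a constant $C_t$ independent of $N$ and $\Delta$. Within a block each site is updated with probability at most $\Delta$, independently of the past. Hence $\E\|\hat\gamma^{(k-1)}-\hat\gamma^{(k_0)}\|^2\le C_t\Delta$. The error $E_k=\E\|\gamma^{(k)}-\hat\gamma^{(k)}\|^2$ obeys
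\[
E_k=(1-\eta)E_{k-1}+\eta\,\E\|Af(\gamma^{(k-1)})-Af(\hat\gamma^{(k_0)})\|^2\le(1+C\eta)E_{k-1}+C_t\eta\Delta .
\]
After enlarging $C_t$, we get $E_k\le C_t\Delta$ for all $k\le t/\eta$, uniformly in $N$.

At the ends of the blocks, $\hat\gamma$ follows \eqref{alg} with an update probability that tends to $\hat\eta=1-e^{-\Delta}$. Replacing that probability by $\hat\eta$ changes finitely many iterates by $o(1)$ in mean square. Let $\phi^{(j)}$ be the field used in block $j$, and put $\phi^{(0)}=\gamma^{(0)}$. After block $j$, a site holds its entry of $\phi^{(l)}$ with probability $\pi_{jl}$. These weights are $\pi_{j0}=(1-\hat\eta)^j$ and $\pi_{jl}=\hat\eta(1-\hat\eta)^{j-l}$ for $1\le l\le j$.

Apply state evolution jointly to this process and to a parallel run $\bar\gamma^{(n)}$ with an independent start. The update decisions serve as side information. By induction, all the $\phi^{(j)}$ are asymptotically Gaussian with variance $\sigma^2$. For $n\ge j$, let $C_\phi^{(j)}$ be the limiting scalar product of $\bar\gamma^{(n)}$ with $\phi^{(j)}$, and let $C_\gamma^{(j)}$ be its limiting scalar product with the state after block $j$. The same induction shows that they do not depend on $n$, and that
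\[
C_\phi^{(0)}=0,\qquad C_\phi^{(j+1)}=\sum_{l\le j}\pi_{jl}\,g(C_\phi^{(l)}),\qquad C_\gamma^{(j)}=\sum_{l\le j}\pi_{jl}\,C_\phi^{(l)}.
\]
Equivalently, $C_\gamma^{(0)}=0$, $C_\phi^{(1)}=g(0)$, and for $j\ge1$
\[
C_\phi^{(j+1)}=(1-\hat\eta)C_\phi^{(j)}+\hat\eta\,g(C_\phi^{(j)}),\qquad C_\gamma^{(j)}=(1-\hat\eta)C_\gamma^{(j-1)}+\hat\eta\,C_\phi^{(j)}.
\]
These are the recursions of Ref.~\cite{CO21}. They form an Euler scheme for \eqref{ode}, which converges as $\Delta\to0$ because $g$ is Lipschitz on $[0,\sigma^2]$. By \eqref{all}, we can replace $\bar\gamma^{(n)}$ by $\gamma^*$ at a cost that vanishes as $n\to\infty$. Letting $N\to\infty$, then $n\to\infty$, and then $\Delta\to0$ proves the stated limit. Finally, \eqref{gx} shows that $C_\phi(t)$ tends to $\sigma^2$, and hence so does $C_\gamma(t)$.
\end{proof}

We have identified the AT line as the boundary for the existence of approximate RS solutions of the TAP equations. This explains why the threshold found in Ref.~\cite{CO21} does not depend on the update probability. Under the edge condition \eqref{edge}, we have also shown that concentration of the overlap at a constant is enough for message passing to be asymptotically exact, at any temperature.

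The results have three limits. First, Theorem~\ref{thm1}(a) needs a restriction such as \eqref{order}, since \eqref{tap} always has some solution by Brouwer's theorem. We make no claim about solutions with other order parameters. Second, we do not prove that the AT condition implies concentration of the overlap. This is not expected for general spectra, where the transition can be discontinuous \cite{MPR}. Third, existence and convergence hold up to errors that vanish in the normalized norm, and we have not studied exact fixed points at finite $N$. The proof of Theorem~\ref{thm1} uses little about the spins beyond the regularity of $f$ and the inequality $f'>-1$. It would be interesting to carry it over to the mismatched teacher-student models of Ref.~\cite{CLO}.

\end{document}
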